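# On the Optimal Privacy Loss in User-Level Differential Privacy for Fixed Estimation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the smallest privacy loss at which the sample means and variances of $G$ disjoint subsets of a dataset can be released under pure user-level differential privacy. The worst-case error is fixed, and the number of samples of each of the $L$ users in each subset is public. Rameshwar and Tandon gave a greedy algorithm for this problem, with no guarantee of optimality. For every pattern of contributions, we determine the optimal privacy loss over all adaptive compositions of per-subset mechanisms, up to universal constants in the loss and the error, and attain it by a linear program. Over *all* mechanisms, we determine the optimal loss within a factor $O((\log\log G)^2)$ and an additive $O(\log L)$, again up to a constant in the error. We also show that the worst-case price of using composition is a factor $\Theta(\log G)$. For means released with Laplace noise, we find the exact optimum over all estimators.

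**Index Terms:** Differential privacy, user-level privacy, composition, minimax error.

## I. Introduction

Differential privacy (DP) [1] limits what a released statistic can reveal about one record. In traffic, payment and sensor datasets, one person supplies many records, and the appropriate requirement is *user-level* DP (see, e.g., [2]), which protects all of them together. Such datasets are often divided into disjoint subsets, or "grids", with statistics published for each grid. A user who appears in many grids then loses some privacy in each.

Rameshwar and Tandon [3] asked how far this total loss can be reduced without raising the largest worst-case error among the grids. They consider sample means and variances, and assume that the "occupancy array", which counts the samples of each user in each grid, is public. Their algorithm, CLIP-USER, runs an $\epsilon$-DP Laplace mechanism in each grid after greedily suppressing contributions. Its guarantee [3, Prop. V.1] is that the error is preserved and the loss is $K\epsilon$, where $K$ is the largest number of grids that a user occupies when the algorithm halts. This does not compare $K\epsilon$ with the best possible loss. Our aim is to identify that best possible loss for every occupancy array.

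### A. Comparison with related work and contributions

The closest later work is [4], which finds the best strategy for clipping sample values when the mean of a *single* grid is released with Laplace noise. Thresholds and weights for the users of a single task are studied in [5]–[7]. Krichene et al. [8] use weights to divide each user's budget among several learning tasks, and prove upper bounds on the summed risk under Rényi DP. The work on linear queries in [9]–[12] treats users who share one data universe, whereas here each user has its own public pattern of influence. To our knowledge, the optimal loss for a given occupancy array has not been characterized before.

Our contributions are the following.

1. We give an explicit formula for the optimal loss of adaptive compositions, up to universal constants in the loss and the error. The per-grid mechanisms may be arbitrary. A linear program attains the formula.
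2. We give a second formula that determines the optimal loss over all mechanisms, with a further factor $O((\log\log G)^2)$ and an additive $O(\log L)$.
3. We show that composition is always within a factor $O(\log G)$ of the best mechanism, and that on some arrays every composition loses a factor $\Omega(\log G)$.
4. For means released with Laplace noise, we find the exact optimum. This extends the scalar result of [4] from one grid to many, and from clipping to arbitrary estimators.

We use several existing ideas. Weighting samples instead of discarding them follows [6], [8]. Noise with polynomial tails appears in [15], and is used in [16] to make the loss logarithmic in a record's influence. Our flow lemma is a case of Gale's theorem [17], and the bound on mutual information under pure DP goes back to [14]. Our joint mechanism uses the distance-penalized likelihood envelope of Fitzsimons [12], whose privacy argument follows Borgs et al. [13]. The parts that we add are a truncation that dominates this envelope by one Gaussian per set of users, the construction of the weights, and the matching lower bounds.

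### B. Organization of material

Section II sets up the problem and states the main theorem. Section III describes two mechanisms, each specified by weights on user contributions. Section IV contains the lower bounds. Section V chooses the weights, and Section VI compares the resulting losses with each other and with CLIP-USER. Section VII lists open questions. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$, $t^+=\max\{t,0\}$ and
$$\varphi(t)=\ln(1+t^2).$$
For an array $(c_{g,\ell})$ and a set $S$ of users, $c_g(S)=\sum_{\ell\in S}c_{g,\ell}$. The law $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$. Mutual information $I$ and differential entropy $h$ are measured in nats.

### B. Problem Formulation

User $\ell\in[L]$ contributes $m_{g,\ell}\ge0$ samples in $[0,U]$ to grid $g\in[G]$. The numbers $m_{g,\ell}$ and $U$ are public. We assume that $n_g:=\sum_\ell m_{g,\ell}\ge2$, and put
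$$a_{g,\ell}=m_{g,\ell}/n_g .$$
For a dataset $\mathcal D$, let $\mu_g(\mathcal D)$ and $\mathsf{Var}_g(\mathcal D)$ be the mean and the variance (normalized by $n_g$) of the samples in grid $g$. A mechanism $M$ returns estimates $M_{g,\mu}$ and $M_{g,\mathsf{Var}}$. Its *error* is
$$\max_g\Big[\sup_{\mathcal D}\mathbb E|M_{g,\mu}(\mathcal D)-\mu_g(\mathcal D)|+\sup_{\mathcal D}\mathbb E|M_{g,\mathsf{Var}}(\mathcal D)-\mathsf{Var}_g(\mathcal D)|\Big].\tag{1}$$

For a mechanism that adds noise to an estimator, [3] measures error by the worst-case biases plus the expected noise magnitudes. That quantity is at least (1), so our lower bounds apply to it. Our upper bounds for compositions are proved for that larger quantity.

### C. User-Level Differential Privacy and Composition

Two datasets with the given occupancy array are *neighbours* if they differ only in the samples of one user. A mechanism is $\epsilon$-DP if the probability of each event changes by a factor of at most $e^\epsilon$ between neighbours. The least such $\epsilon$ is its *privacy loss*. Changing $s$ users then changes probabilities by a factor of at most $e^{s\epsilon}$.

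**Definition II.1.** A *composition* produces outputs $Y_1,\dots,Y_G$, in standard Borel spaces, in turn. The law of $Y_g$ depends only on the samples in grid $g$ and on $Y_{<g}=(Y_1,\dots,Y_{g-1})$. The estimates for grid $g$ are functions of $Y_g$.

The loss of a composition is the true privacy loss of $(Y_1,\dots,Y_G)$, which may be smaller than a composition theorem certifies. All mechanisms in [3] are compositions. Let $\epsilon_{\rm comp}(E)$ be the infimum of the loss over compositions with error at most $E$, and let $\epsilon_{\rm all}(E)$ be the infimum over all mechanisms with error at most $E$.

### D. The Optimal Privacy Loss

For $\alpha>0$, define
$$\Lambda(\alpha)=\max_{\emptyset\ne S\subseteq[L]}\ \frac1{|S|}\sum_g\Big(\sum_{\ell\in S}\ln\Big(1+\frac{a_{g,\ell}}\alpha\Big)-1\Big)^+,$$
$$\Psi(\alpha)=\max_{\{S_i\}}\ \frac1{\sum_i|S_i|}\sum_g\Big(\sum_i\varphi\Big(\frac{a_g(S_i)}\alpha\Big)-1\Big)^+.$$
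The second maximum is over nonempty families of pairwise disjoint, nonempty sets of users. Let
$$r=\big\lceil\log_2(2+\lfloor\log_2G\rfloor)\big\rceil=O(\log\log G).$$

**Theorem II.1.** *For every occupancy array and every $E>0$, the following hold with $\alpha=E/(U+U^2)$.*

*1) Compositions:*
$$\tfrac18\Lambda(180\alpha)\le\epsilon_{\rm comp}(E)\le6\Lambda(\alpha/6).$$
*The upper bound is attained by a non-adaptive composition computed from one linear program of size $O(GL)$.*

*2) All mechanisms:*
$$\tfrac18\Psi(180\alpha)\le\epsilon_{\rm all}(E)\le72r^2\,\Psi(\alpha/21)+8\ln(4L).$$
*Moreover, $\epsilon_{\rm all}(rE)\le304\,\Psi(\alpha/21)+8\ln(4L)$.*

*3) The price of composition:*
$$\epsilon_{\rm comp}(6480E)\le48(9+8\ln G)\,\epsilon_{\rm all}(E).$$

Proposition VI.1 shows that the order $\log G$ in part 3 cannot be improved, whatever constant replaces $6480$. We have not optimized the constants. Combining the two sides of parts 1 and 2 gives the following.

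**Corollary II.1.** *If some composition has loss $\epsilon$ and error $E$, then our composition attains loss $O(\epsilon)$ with error $O(E)$. If any mechanism has loss $\epsilon\ge\ln(4L)$ and error $E$, then our joint mechanism attains loss $O(r^2\epsilon)$ with error $O(E)$, and also loss $O(\epsilon)$ with error $O(rE)$.*

Most of the proof concerns means alone. An *$(\epsilon,\alpha)$-mean mechanism* is an $\epsilon$-DP mechanism for samples in $[0,1]$ whose estimates satisfy $\mathbb E|\hat\mu_g-\mu_g|\le\alpha$ for every grid and dataset. The next lemma is proved in Appendix A.

**Lemma II.1.**

*(a) An $(\epsilon,\alpha)$-mean mechanism yields a $2\epsilon$-DP mechanism with error at most $3\alpha(U+U^2)$.*

*(b) An $\epsilon$-DP mechanism with error at most $E$ yields a $(4\epsilon,\,6E/(U+U^2))$-mean mechanism. If the former is a composition, so is the latter.*

## III. Mechanisms for Releasing DP Estimates

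We divide all samples by $U$, and multiply the released means and variances by $U$ and $U^2$. Write $x^{(j)}_{g,\ell}\in[0,1]$ for the rescaled samples. Fix public *weights* $0\le w_{g,\ell}\le a_{g,\ell}$, and call $\delta_g=1-\sum_\ell w_{g,\ell}$ the *deficit* of grid $g$. Summing over the users present in $g$, set
$$\mu^w_g=\frac{\delta_g}2+\sum_\ell\frac{w_{g,\ell}}{m_{g,\ell}}\sum_jx^{(j)}_{g,\ell},\qquad
\mathsf{Var}^w_g=\frac{\delta_g}2+\min_{c\in[0,1]}\sum_\ell\frac{w_{g,\ell}}{m_{g,\ell}}\sum_j\big(x^{(j)}_{g,\ell}-c\big)^2 .$$

**Lemma III.1.** *Each of these estimators has bias at most $\delta_g/2$ on every dataset. Each changes by at most $w_g(S)$ when the samples of the users in $S$ change.*

*Proof.* For $w=a$, the estimators equal $\mu_g$ and $\mathsf{Var}_g$. For fixed $c$, the quantities being weighted lie in $[0,1]$. Lowering the weights from $a$ to $w$ therefore lowers each weighted sum by an amount in $[0,\delta_g]$, and changing the users in $S$ moves it by at most $w_g(S)$. Both statements survive the minimum over $c$. ∎

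### A. WEIGHT

This mechanism adds independent noise of scale $b_g$ to $\mu_g^w$ and to $\mathsf{Var}^w_g$. The noise is either $\mathrm{Lap}(b_g)$ or *polynomial noise*, with density $p_b(z)=b^{-1}(1+|z|/b)^{-3}$ at $b=b_g$. Both have expected magnitude $b_g$. The error, in the sense of [3], is thus at most
$$(U+U^2)\max_g(\delta_g/2+b_g).\tag{2}$$
Since $p_b(z)/p_b(z+s)\le(1+|s|/b)^3$, Lemma III.1 bounds the loss by
$$6\max_\ell\sum_g\ln\Big(1+\frac{w_{g,\ell}}{b_g}\Big)\ \text{ (polynomial noise)},\qquad 2\max_\ell\sum_g\frac{w_{g,\ell}}{b_g}\ \text{ (Laplace noise)}.\tag{3}$$

### B. ENVELOPE

In (3), a small shift of an estimator costs privacy in proportion to its size. Our second mechanism releases all the means jointly, and pays only for the *square* of a small shift. In exchange, it must account for every set of users.

The parameters are $\sigma>0$ and $\lambda\ge0$. First round all samples down to multiples of $\sigma$, so that the dataset $x$ lies in a finite set. For $S\subseteq[L]$, let $x^S$ be $x$ with the samples of the users in $S$ set to $0$. Let $Q_{S,x}$ be the density on $\mathbb R^G$ whose coordinates are independent Gaussians with means $\mu_g^w(x^S)$ and variances $\sigma^2+w_g(S)^2$. Put $q_x=Q_{\emptyset,x}$, and define
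$$\mathcal B_x=\big\{y:\ q_x(y)\le(4Le^{3\lambda/2})^{|S|}\,Q_{S,x}(y)\text{ for all }S\big\},$$
$$F_x(y)=\max_{x'}\ (4Le^{\lambda})^{-2d(x,x')}\,q_{x'}(y)\,\mathbf 1\{y\in\mathcal B_{x'}\}.$$
Here $x'$ ranges over rounded datasets, and $d(x,x')$ counts the users on which $x$ and $x'$ differ. ENVELOPE outputs a sample from the density proportional to $F_x$.

**Proposition III.1.** *Suppose that*
$$\sum_g\varphi\big(w_g(S)/\sigma\big)\le\lambda|S|\quad\text{for all }S\subseteq[L].\tag{4}$$
*Then ENVELOPE is a $\big(4\lambda+4\ln(4L),\ 5\sigma+\max_g\delta_g/2\big)$-mean mechanism.*

The proof is in Appendix B. It rests on the fact that $Q_{S,x}$ does not depend on the samples of $S$, so that one Gaussian accounts for all datasets that differ from $x$ on $S$.

## IV. Lower Bounds on the Privacy Loss

In this section, we show that $\Lambda$ and $\Psi$ are unavoidable.

**Proposition IV.1.** *Every $(\epsilon,\alpha)$-mean mechanism satisfies $\Psi(30\alpha)\le2\epsilon$. If it is a composition, then also $\Lambda(30\alpha)\le2\epsilon$.*

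With Lemma II.1(b), this gives the lower bounds in parts 1 and 2 of Theorem II.1. The idea is to form, in each grid, groups of users that are just large enough to move the mean noticeably. An accurate output must carry information about every such group. The two helper lemmas below make this precise, and Appendix C completes the proof.

**Lemma IV.1.** *Given finitely many numbers $u_i\ge0$, there are disjoint index sets $B$, possibly none, with $u_B:=\sum_{i\in B}u_i\ge1$ and*
$$\sum_B(2+\ln u_B)\ge\Big(\sum_i\ln(1+u_i)-1\Big)^+ .$$

*Proof.* Make each index with $u_i\ge1$ a singleton. Collect the others greedily into sets with totals in $[1,2)$, leaving a remainder of total less than $1$. Each set satisfies $\sum_{i\in B}\ln(1+u_i)\le2+\ln u_B$, and the remainder contributes less than $1$. The left-hand side of the claim is also non-negative. ∎

**Lemma IV.2.** *Let the $\xi_i$ be independent and uniform on $[0,1]$, and let $t_i\ge0$. Suppose that a function $\hat Y$ of a random element $Y$ satisfies $\mathbb E|\hat Y-\sum_it_i\xi_i|\le2\alpha$. Then, for every index set $B$ on which $t$ is not identically zero,*
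$$I(\xi_B;Y\mid\xi_{B^c})\ge1+\tfrac12\ln\sum_{i\in B}\Big(\frac{t_i}{30\alpha}\Big)^2 .$$

*Proof.* Let $W=\sum_{i\in B}t_i\xi_i$ and $\hat W=\hat Y-\sum_{i\notin B}t_i\xi_i$. By independence and data processing, the left-hand side is at least $I(W;\hat W)$.

We use two standard facts [18]. The Shannon lower bound states that $I(W;\hat W)\ge h(W)-\ln(2eD)$ whenever $\mathbb E|W-\hat W|\le D$. The entropy power inequality gives $e^{2h(W)}\ge\sum_{i\in B}e^{2h(t_i\xi_i)}=\sum_{i\in B}t_i^2$. The claim follows with $D=2\alpha$, since $4e^2<30$. ∎

## V. Algorithms for Controlling the Privacy Loss

We now choose the weights. Every choice depends only on the public occupancy array, and so costs no privacy.

### A. Weights for Composition

The following lemma says when the grids can absorb enough of the users' costs to bring every user's total down to $\lambda$.

**Lemma V.1.** *Let $c_{g,\ell},z_g,\lambda\ge0$. There is an array $d$ with*
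$$0\le d_{g,\ell}\le c_{g,\ell},\qquad\sum_\ell d_{g,\ell}\le z_g,\qquad\sum_g(c_{g,\ell}-d_{g,\ell})\le\lambda\tag{5}$$
*if and only if $\sum_g(c_g(S)-z_g)^+\le\lambda|S|$ for all $S\subseteq[L]$.*

*Proof.* If (5) holds, then $(c_g(S)-z_g)^+\le c_g(S)-d_g(S)$, and we sum over $g$.

Conversely, let $s_\ell=(\sum_gc_{g,\ell}-\lambda)^+$. Join a source to user $\ell$ with capacity $s_\ell$, user $\ell$ to grid $g$ with capacity $c_{g,\ell}$, and grid $g$ to a sink with capacity $z_g$. A flow that saturates the source edges gives $d$. By the max-flow min-cut theorem, such a flow exists if $\sum_{\ell\in S}s_\ell\le\sum_g\min\{z_g,c_g(S)\}$ for all $S$. It suffices to check sets in which every $s_\ell$ is positive. For those sets, the inequality rearranges to the assumed one. ∎

> **Algorithm 1: FLOW$(\alpha)$**
> 1. Set $c_{g,\ell}=\ln(1+a_{g,\ell}/\alpha)$ and $z_g=1$.
> 2. Solve the linear program that minimizes $\lambda$ subject to (5).
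> 3. Set $w_{g,\ell}=a_{g,\ell}(1-d_{g,\ell}/c_{g,\ell})$ if $0<c_{g,\ell}\le2$, and $w_{g,\ell}=a_{g,\ell}$ otherwise.
> 4. Run WEIGHT with polynomial noise of scale $4\alpha$.

**Proposition V.1.** *FLOW$(\alpha)$ has loss at most $6\Lambda(\alpha)$ and error at most $6\alpha(U+U^2)$.*

*Proof.* By Lemma V.1, the program has value $\Lambda(\alpha)$. Fix an entry and drop its subscripts.

If $0<c\le2$, convexity gives $a/\alpha=e^c-1\le3.2c$. Hence $a-w\le3.2\alpha d$ and $w/(4\alpha)\le c-d$. If $c>2$, then $w=a$ and $1+w/(4\alpha)=(3+e^c)/4\le e^{c-1}\le e^{c-d}$.

Thus $\ln(1+w/(4\alpha))\le c-d$ for every entry, and $\delta_g\le3.2\alpha$ for every grid. Now apply (2), (3) and (5). ∎

Running FLOW$(\alpha/6)$ completes the proof of part 1 of Theorem II.1.

### B. The Exact Optimum under Laplace Noise

The same lemma gives an exact answer for means under the noise used in [3], [4].

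**Theorem V.1.** *Let $U=1$ and $0<\alpha<1/2$. Consider mechanisms that release $\theta_g(\mathcal D)+\mathrm{Lap}(b_g)$ for each $g$, with independent noise. Here $b_g>0$, each $\theta_g$ is an arbitrary function of the whole dataset, and $\sup_{\mathcal D}|\theta_g-\mu_g|+b_g\le\alpha$. The least loss of such a mechanism is the value $P(\alpha)$ of the linear program*
$$\min_{t,u}\ \max_\ell\sum_gu_{g,\ell}\quad\text{subject to}\quad0\le u_{g,\ell}\le t_ga_{g,\ell},\qquad\sum_\ell u_{g,\ell}\ge2+(1-2\alpha)t_g .$$

*Proof.* A feasible point has $t_g>0$. Take $b_g=1/t_g$, $w_{g,\ell}=u_{g,\ell}/t_g$ and $\theta_g=\mu^w_g$. The last constraint says that $\delta_g/2+b_g\le\alpha$, and the loss is at most $\max_\ell\sum_gu_{g,\ell}$.

Conversely, take an admissible mechanism with loss $\epsilon$, and put $t_g=1/b_g$. The ratio of Laplace densities shows that $\epsilon$ is the supremum of $\sum_gt_g|\theta_g(\mathcal D)-\theta_g(\mathcal D')|$ over neighbours. Changing all samples of a set $S$ from $0$ to $1$ moves $\mu_g$ by $a_g(S)$. It therefore moves $\theta_g$ by at least $a_g(S)-2(\alpha-b_g)$. By the triangle inequality,
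$$\sum_g\big(t_ga_g(S)-2(\alpha t_g-1)\big)^+\le\epsilon|S| .$$
Apply Lemma V.1 with $c_{g,\ell}=t_ga_{g,\ell}$ and $z_g=2(\alpha t_g-1)\ge0$. Then $u=c-d$ is feasible, with value at most $\epsilon$. ∎

By (2) and (3), the same weights release both statistics with loss at most $2P(\alpha)$ and error at most $\alpha(U+U^2)$, with no slack in the error.

### C. Weights for Joint Release

For ENVELOPE, the weights must satisfy (4) for all sets at once, while each grid can afford a deficit of only $O(\alpha)$. We therefore arrange users and grids in levels, and let each grid suppress the users at or above its own level.

> **Algorithm 2: LEVELS$(\alpha)$**
> 1. Put $\psi=\Psi(\alpha)$ and $N=1+\lfloor\log_2G\rfloor$. If $\psi=0$, return $w=0$.
> 2. Start with $R_1=\dots=R_N=\emptyset$. Throughout, let $V_i=\bigcup_{j\ge i}R_j$, $T_1=[G]$ and $T_{i+1}=\{g:a_g(V_i)\ge3\alpha\}$.
> 3. While some $i\in[N]$ and some $S$ disjoint from $R_i$ satisfy $\sum_{g\in T_i}\varphi(a_g(S)/\alpha)>9\psi|S|$, add $S$ to $R_i$.
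> 4. Let the *level* of $g$ be the largest $i\in[N]$ with $g\in T_i$. For this $i$, set $w_{g,\ell}=0$ if $\ell\in V_i$, and $w_{g,\ell}=a_{g,\ell}$ otherwise.

**Proposition V.2.** *The weights returned by LEVELS$(\alpha)$ have $\delta_g<3\alpha$ for all $g$. They satisfy (4) with $(\sigma,\lambda)=(\alpha,\,9r^2\psi)$, and also with $(\sigma,\lambda)=(r\alpha,\,38\psi)$.*

The proof is in Appendix D. By Proposition III.1, the two parameter choices give mean mechanisms with guarantees
$$\big(36r^2\psi+4\ln(4L),\ 7\alpha\big)\qquad\text{and}\qquad\big(152\psi+4\ln(4L),\ 7r\alpha\big).$$
Replacing $\alpha$ by $\alpha/21$ and applying Lemma II.1(a) completes the proof of part 2 of Theorem II.1.

## VI. Comparisons of Privacy Loss

### A. The Price of Composition

The next lemma, proved in Appendix E, relates our two formulas.

**Lemma VI.1.** *For all $\alpha>0$, we have $\Lambda(6\alpha)\le(9+8\ln G)\Psi(\alpha)$.*

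Part 3 of Theorem II.1 now follows from parts 1 and 2:
$$\epsilon_{\rm comp}(6480E)\le6\Lambda(1080\alpha)\le6(9+8\ln G)\Psi(180\alpha)\le48(9+8\ln G)\,\epsilon_{\rm all}(E).$$
The logarithm is necessary when users share grids of many different sizes.

**Proposition VI.1.** *For every $C\ge1$, there are arrays with $G$ arbitrarily large, and errors $E$, such that*
$$\epsilon_{\rm all}(E)\le100\log_2G\qquad\text{and}\qquad\epsilon_{\rm comp}(CE)\ge\frac{(\log_2G)^2}{4\cdot10^5\,C}.$$

*Proof.* Take $J$ with $2^J\ge10800C$, and let $L=8^J$. For each $j\in[J]$, create $J2^j$ grids of type $j$, each holding one sample from each of the first $2^j4^J$ users. Then $J\le\log_2G\le2J$. Put $\sigma=4^{-J}$ and $E=15\sigma(U+U^2)$.

For nonempty $S$, let $v_j=|S|2^{-j}$. Since $\varphi(v)\le\min\{v^2,2\sqrt v\}$, summing two geometric series gives
$$\sum_g\varphi\Big(\frac{a_g(S)}\sigma\Big)\le J|S|\sum_j\frac{\varphi(v_j)}{v_j}\le J|S|\Big(2+\frac2{1-2^{-1/2}}\Big)\le9J|S| .$$
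Proposition III.1 with $w=a$, followed by Lemma II.1(a), yields $\epsilon_{\rm all}(E)\le72J+8\ln(4L)\le100J$.

For compositions, part 1 gives $\epsilon_{\rm comp}(CE)\ge\Lambda(2700C\sigma)/8$. Take $S=[4^J]$. For a grid of type $j$, the inner sum in $\Lambda$ is
$$4^J\ln\Big(1+\frac{2^{-j}}{2700C}\Big)\ge\frac{4^J2^{-j}}{5400C}\ge2 .$$
Subtracting $1$ loses at most half of this, so each type contributes at least $J/(10800C)$ to $\Lambda$. Hence $\epsilon_{\rm comp}(CE)\ge J^2/(86400C)$. ∎

### B. Comparison with CLIP-USER

Our constants are too large for Theorem II.1 to promise a numerical gain on every array. The gain can, however, be of order $G$ at exactly the same error.

Fix the per-grid budget $\epsilon$ of [3] and an integer $n\ge\max\{2,4(1+U)/\epsilon\}$. Take $L=nG$ users. Grid $1$ holds one sample from each of $n$ users, and every other grid holds one sample from every user. The error that CLIP-USER preserves is that of its baseline in grid $1$:
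$$E=\frac2{\epsilon n}\Big(U+U^2\Big(1-\frac1n\Big)\Big).$$

Suppressing a fraction $f$ of a grid's samples gives its clipped mean a worst-case bias of $Uf$ [3, Thm. IV.1]. Hence $f\le E/U\le1/2$ in every grid, and some user remains in at least $(G-1)/2$ grids. So $K\epsilon\ge(G-1)\epsilon/2$, however the suppressed contributions are chosen.

On the other hand, $\alpha=E/(U+U^2)\ge1/(\epsilon n)$, and $\sum_ga_{g,\ell}\le2/n$ for every user. WEIGHT with $w=a$ and $\mathrm{Lap}(\alpha)$ noise has error $E$ and loss at most $4\epsilon$. The weights of Theorem V.1 meet the same bound.

## VII. Conclusion

We characterized the optimal composition privacy loss for fixed worst-case error, for every occupancy array, up to universal constants. We also showed that joint release can improve on composition by a factor of order $\log G$, and by no more.

For unrestricted mechanisms, our bounds still differ by a factor $O((\log\log G)^2)$ and an additive $O(\log L)$. When the optimal loss is of constant order, the guarantee that remains is the factor $O(\log G)$ of FLOW. Closing these gaps is open. It would also be useful to have polynomial-time versions of ENVELOPE and LEVELS, which as stated search over exponentially many sets.

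## Appendix A: Proof of Lemma II.1

(a) Run the mean mechanism on the rescaled samples, and independently on their squares. Project the first estimate onto $[0,1]$, and call the two estimates $\hat\mu$ and $\hat\nu$. Since $|\hat\mu^2-\mu^2|\le2|\hat\mu-\mu|$, the variance estimate $\hat\nu-\hat\mu^2$ has expected error at most $3\alpha$. After scaling back, the error is at most $U\alpha+3U^2\alpha$.

(b) On rescaled samples, the given mechanism estimates means within $E/U$ and variances within $E/U^2$, in expectation. If $U\le4.5$, then $E/U\le6E/(U+U^2)$, and we use its means.

Otherwise, we recover the means from variances. Split the sample positions of each grid into two fixed parts, each holding between $1/3$ and $2/3$ of them. This is possible because $n_g\ge2$. Let $s$ be the sum of the samples in the first part, divided by $n_g$, and let $f$ be the fraction of positions in the second part. Let $V^0$ and $V^1$ be the variances obtained by overwriting the second part with $0$ and with $1$. Then
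$$V^0-V^1=2fs-f(1-f).$$

Two runs of the mechanism therefore estimate $s$, in all grids at once, with expected error at most $E/(fU^2)$. Two more runs handle the second part. The total expected error is at most
$$\frac E{U^2}\Big(\frac1f+\frac1{1-f}\Big)\le\frac{4.5E}{U^2}\le\frac{6E}{U+U^2}.$$
Overwriting maps neighbours to neighbours or to equal datasets, so the four independent runs are $4\epsilon$-DP. For a composition, they can be carried out together, grid by grid. ∎

## Appendix B: Proof of Proposition III.1

*Mass of $\mathcal B_x$.* Let $p$ and $\tilde p$ be the densities of $\mathcal N(m,1)$ and $\mathcal N(0,1+t^2)$, where $|m|\le t$. A Gaussian integral gives
$$\int\frac{p^2}{\tilde p}=\frac{1+t^2}{\sqrt{1+2t^2}}\exp\Big(\frac{m^2}{1+2t^2}\Big)\le e^{3\varphi(t)/2},$$
where we used $t^2/(1+t^2)\le\varphi(t)$. By Lemma III.1, this applies to coordinate $g$ of $q_x$ and $Q_{S,x}$, with $t=w_g(S)/\sigma$. So (4) yields $\int q_x^2/Q_{S,x}\le e^{3\lambda|S|/2}$.

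By Markov's inequality, the condition for a nonempty $S$ in $\mathcal B_x$ fails with $q_x$-probability at most $(4L)^{-|S|}$. The condition for $S=\emptyset$ always holds. Since
$$\sum_S(4L)^{-|S|}=\Big(1+\frac1{4L}\Big)^L\le e^{1/4},\tag{6}$$
taking $x'=x$ in $F_x$ gives $Z_x:=\int F_x\ge2-e^{1/4}>1/2$.

*Domination.* If $x'$ differs from $x$ exactly on the users in $S$, then $Q_{S,x'}=Q_{S,x}$. The definition of $\mathcal B_{x'}$ therefore gives
$$F_x\le\sum_S\big(4Le^{\lambda/2}\big)^{-|S|}Q_{S,x}.\tag{7}$$
In particular, $Z_x$ is finite and the mechanism is well defined.

*Privacy.* Rounding maps neighbours to neighbours or to equal datasets. Between neighbours, each $d(\cdot,x')$ changes by at most $1$. Hence $F_x(y)$ and $Z_x$ each change by a factor of at most $(4Le^\lambda)^2$. The loss is at most $4\lambda+4\ln(4L)$.

*Error.* By Lemma III.1 and (4),
$$\int|y_g-\mu^w_g(x)|\,Q_{S,x}(y)\,dy\le\sqrt{\sigma^2+2w_g(S)^2}\le\sqrt2\,\sigma e^{\lambda|S|/2}.$$
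Combining this with (6), (7) and $Z_x>1/2$, we get $\mathbb E|Y_g-\mu_g^w(x)|\le2\sqrt2\,e^{1/4}\sigma<4\sigma$. Rounding adds at most $\sigma$, and the bias adds at most $\delta_g/2$. ∎

## Appendix C: Proof of Proposition IV.1

All datasets in this proof lie in the finite set $\mathsf X$ of datasets whose samples are multiples of $\alpha$. For $\xi\in[0,1]$, write $\bar\xi=\alpha\lfloor\xi/\alpha\rfloor$. Let $Y$ be the whole output.

*Arbitrary mechanisms.* Fix disjoint sets $S_i$, and draw independent uniform variables $\xi_{g,i}$. In grid $g$, set all samples of the users in $S_i$ to $\bar\xi_{g,i}$. Set all other samples to $0$. The estimate $\hat\mu_g$ is then within $2\alpha$ of $\sum_ia_g(S_i)\xi_{g,i}$ in expectation.

Write $-i$ for the indices other than $i$. Given $\xi_{\cdot,-i}$, the possible laws of $Y$ are within a factor $e^{\epsilon|S_i|}$ of one another, and hence of their mixture. Therefore
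$$I(\xi_{\cdot,i};Y\mid\xi_{\cdot,-i})\le\epsilon|S_i| .$$

For each $g$, take the sets $B$ of Lemma IV.1 for $u_i=(a_g(S_i)/(30\alpha))^2$. Because the $\xi$'s are independent, the information that $Y$ carries about one of them cannot decrease when we condition on more of the others. The chain rule, first over $g$ and then over $i\in B$, thus gives
$$\epsilon\sum_i|S_i|\ \ge\ \sum_g\sum_iI(\xi_{g,i};Y\mid\xi_{g,-i})\ \ge\ \sum_g\sum_BI(\xi_{g,B};Y\mid\xi_{g,B^c}).$$
By Lemma IV.2, each term on the right is at least $(2+\ln u_B)/2$. Lemma IV.1 then gives $\Psi(30\alpha)\le2\epsilon$.

*Compositions.* Let $x_g$ denote the samples of $x\in\mathsf X$ in grid $g$. Let $p_g(y_g\mid x_g,y_{<g})$ be the conditional density of $Y_g$, taken with respect to the average of its conditional laws over the finitely many $x_g$. The joint density of $Y$ is $\prod_gp_g$. Any two datasets in $\mathsf X$ are joined by a chain of neighbours in $\mathsf X$. So, almost surely, all these densities are positive at $Y$, and the joint densities of all neighbouring pairs have ratio at most $e^\epsilon$.

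Define
$$\Delta_{g,\ell}(y)=\max_{x_g,x_g'}\ \ln\frac{p_g(y_g\mid x_g,y_{<g})}{p_g(y_g\mid x'_g,y_{<g})}\ge0,$$
where $x_g$ and $x_g'$ differ at most in the samples of user $\ell$. Choosing a maximizing pair in every grid gives two datasets that differ at most in user $\ell$. Hence, almost surely,
$$\sum_g\Delta_{g,\ell}(Y)\le\epsilon\quad\text{for every }\ell.\tag{8}$$

Fix $S$. For each $g$, take the sets $B\subseteq S$ of Lemma IV.1 for $u_\ell=a_{g,\ell}/(30\alpha)$. Draw independent uniform scalars $\xi_{g,B}$, set the samples of $B$ in grid $g$ to $\bar\xi_{g,B}$, and set all other samples to $0$.

Changing $\xi_{g,B}$ changes $\ln p_g$ by at most $\sum_{\ell\in B}\Delta_{g,\ell}$. The same bound therefore holds for the logarithm of the ratio of $p_g$ to its average over $\xi_{g,B}$. The variables of grid $g$ are independent of $Y_{<g}$, so taking expectations gives
$$\sum_{\ell\in B}\mathbb E\Delta_{g,\ell}(Y)\ \ge\ I(\xi_{g,B};Y_{\le g}\mid\xi_{g,-B})\ \ge\ 1+\ln u_B\ \ge\ \tfrac12(2+\ln u_B).$$
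The middle step is Lemma IV.2 for a single variable with coefficient $a_g(B)$. Summing over $B$ and $g$, and using (8) and Lemma IV.1, gives $\Lambda(30\alpha)\le2\epsilon$. ∎

## Appendix D: Proof of Proposition V.2

If $\psi=0$, the family $\{[L]\}$ shows that $\varphi(1/\alpha)\le1$. Then $1<3\alpha$, and $w=0$ has the required properties. Assume from now on that $\psi>0$.

Since $\varphi(3)=\ln10>2$, the definition of $\Psi$, applied to a single set $S$, gives
$$\#\{g:a_g(S)\ge3\alpha\}\le\psi|S|,\qquad\sum_{g:\,a_g(S)\ge3\alpha}\varphi\big(a_g(S)/\alpha\big)\le2\psi|S|.\tag{9}$$
For disjoint sets $S_j$ and any set $T$ of grids, it gives
$$\sum_j\sum_{g\in T}\varphi\big(a_g(S_j)/\alpha\big)\le|T|+\psi\sum_j|S_j|.\tag{10}$$

*Deficits.* Each pass through Step 3 enlarges some $R_i$, so the algorithm halts. The sets $T_1\supseteq T_2\supseteq\cdots$ only grow as it runs. At the end, $R_i$ is thus a disjoint union of sets that satisfy the inequality of Step 3 for the final $T_i$. By (10), $8\psi|R_i|\le|T_i|$. By (9),
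$$|T_{i+1}|\le\psi|V_i|\le\frac18\sum_{j=i}^N|T_j| .$$

Let $H=\max_{i\le N+1}2^{i-1}|T_i|$. The last display gives $2^i|T_{i+1}|\le H/2$ for all $i\in[N]$. So the maximum is attained at $i=1$, and $H=G$. Consequently $|T_{N+1}|\le G/2^N<1$. A grid of level $i$ therefore lies outside $T_{i+1}$, which means that $\delta_g=a_g(V_i)<3\alpha$.

*A dyadic decomposition.* Let the level of a user $\ell$ be the largest $j$ with $\ell\in R_j$, or $0$ if there is none. A grid keeps exactly the users of lower level. All levels lie in $\{0,\dots,2^r-1\}$. We split this triangular pattern into rectangles, as in the Rademacher–Menshov inequality.

Fix $S$. For $k\in[r]$, divide the levels into consecutive blocks $P$ of length $2^k$. Let $S_P$ be the users of $S$ whose level lies in the lower half of $P$. Put $t_{g,k}=a_g(S_P)/\alpha$ if the level of $g$ lies in the upper half of such a block $P$, and $t_{g,k}=0$ otherwise. For levels $j<i$, exactly one block, over all $k$, has $j$ in its lower half and $i$ in its upper half. Hence
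$$w_g(S)/\alpha=\sum_{k=1}^rt_{g,k}.$$

Suppose that the upper half of $P$ starts at level $i\le N$. Its grids lie in $T_i$, and $S_P$ is disjoint from $R_i$. Since Step 3 has halted, these grids contribute at most $9\psi|S_P|$ to $\sum_g\varphi(t_{g,k})$. For fixed $k$, the sets $S_P$ are disjoint, so
$$\sum_g\varphi(t_{g,k})\le9\psi|S|\quad\text{for every }k\in[r].\tag{11}$$

*The choice $\sigma=\alpha$.* By the Cauchy–Schwarz and Bernoulli inequalities,
$$1+\Big(\sum_kt_{g,k}\Big)^2\le1+r\sum_kt_{g,k}^2\le\prod_k(1+t_{g,k}^2)^r .$$
Taking logarithms and using (11), we obtain $\sum_g\varphi(w_g(S)/\alpha)\le9r^2\psi|S|$.

*The choice $\sigma=r\alpha$.* By (9), the grids with $a_g(S)\ge3\alpha$ contribute at most $2\psi|S|$ to (4). In every other grid, each $t_{g,k}$ is less than $3$, so $t_{g,k}^2\le4\varphi(t_{g,k})$. For such a grid,
$$\varphi\Big(\frac{w_g(S)}{r\alpha}\Big)\le\frac1r\sum_kt_{g,k}^2\le\frac4r\sum_k\varphi(t_{g,k}).$$
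By (11), these grids contribute at most $36\psi|S|$. ∎

## Appendix E: Proof of Lemma VI.1

Let $\psi=\Psi(\alpha)$ and $\beta=6\alpha$, and fix a nonempty $S$. Note that (9) holds for all $\psi\ge0$. Call an entry *large* if $a_{g,\ell}>\beta$, and *small* otherwise.

For $u\ge1$, we have $\ln(1+u)\le\varphi(6u)-1$. Applying the definition of $\Psi$ to the single set $\{\ell\}$, we see that the terms $\ln(1+a_{g,\ell}/\beta)$ of the large entries of user $\ell$ sum to at most $\psi$.

Let $s_g$ be the sum of $a_{g,\ell}/\beta$ over the small entries with $\ell\in S$. It remains to show that
$$\sum_g(s_g-1)^+\le8(1+\ln G)\,\psi|S|.\tag{12}$$

Fix $u\ge1$, and form $S'$ by keeping each user of $S$ independently with probability $1/u$. Let $X_g$ be the part of $s_g$ that comes from $S'$. If $s_g\ge u$, then $X_g$ is a sum of independent variables in $[0,1]$, and $\mathbb EX_g\ge1$. Hence $\mathbb EX_g^2\le2(\mathbb EX_g)^2$, and the Paley–Zygmund inequality gives $\Pr[X_g\ge1/2]\ge1/8$. On this event, $a_g(S')\ge3\alpha$. Taking expectations in (9), applied to $S'$, we obtain
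$$\#\{g:s_g\ge u\}\le8\psi|S|/u .$$

Thus the $j$-th largest $s_g$, if it is at least $1$, is at most $8\psi|S|/j$. Summing over $j\le G$ proves (12). ∎
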